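# Cross-Fitting Makes Each Control Cost K Observations

Claude

*Autonomous unpublished manuscript*

### A Power Bound for ML-Augmented Regression

**Abstract.** Ludwig, Mullainathan and Spiess (2019) add a cross-fitted prediction to a pre-specified regression. With a fixed number of controls, their Wald test behaves locally as if the limit of the prediction had been pre-specified. We determine how much of this survives with $\ell\approx\rho n$ controls in a Gaussian model. We consider all tests that use the sample, the folds and the out-of-fold predictions, and that keep their level for every learner converging at a given rate slower than $n^{-1/2}$. For these tests, the information about the learned regressor is exactly $(1-K\rho)_+$, against $1-\rho$ for a pre-specified regressor. Once the controls outnumber a fold, no such test can guarantee local power in that direction, even when the learner is perfect. We also show that the unmodified Wald test fails for every sufficiently accurate learner as $\ell\to\infty$, and that its no-collinearity condition cannot be dropped.

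---

Let $\hat f$ be a prediction obtained by $K$-fold cross-fitting, with limit $f$. Regress $y$ on controls $z^0\in\mathbb R^\ell$, pre-specified regressors $z^*\in\mathbb R^m$, and $\hat f(z)$. Ludwig, Mullainathan and Spiess (2019, online appendix, Proposition 3 and Remark 2), henceforth LMS, test the last $m+1$ coefficients jointly. For fixed $\ell$, estimating $f$ has no effect on local power, however slowly $\hat f$ converges. The price of the extra regressor is one degree of freedom.

We ask whether any test can keep this property when the controls are numerous. In the model below, a pre-specified regressor is tested with the information of $n-\ell$ observations. Our main result, Proposition 4, shows that a black-box cross-fitted regressor is tested with that of $(n-K\ell)_+$ observations at best. With ten folds and $\ell=n/20$, half the information remains. With $\ell=n/10$, none does. The result covers other splitting schemes too: if every fit is trained on a share $t$ of the folds, each control costs $1/(1-t)$ observations.

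It is well known that partialling out controls can create endogeneity. Examples include dynamic panels (Nickell, 1981), jackknife instruments (Ackerberg and Devereux, 2009; Kolesár, 2013) and time series (Mikusheva and Sølvsten, 2023). The closest work is Mikusheva, Sølvsten and Jing (2025). For clustered data they construct a leave-out partialling matrix and show that, under homoscedasticity and homogeneity conditions, it is best among correctly centered linear estimators. The matrix $A$ below is theirs, applied to the exclusion pattern of cross-fitting.

Our contribution is the converse. It holds over all tests, with no linearity or centering requirement, and it respects the restriction that a learner sees neither the outcomes nor the controls of withheld observations. The obstruction also differs from that in Wager (2024), Fava (2026) and He and Yan (2026), where the standardized fit has no deterministic limit. In our lower bound the fit converges at the parametric rate to a non-degenerate limit.

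**Assumption 1 (Sampling).** We observe $n$ iid copies of $(y,z)$, where $z=(z^0,z^*,s)$ and
$$y=z^{0\prime}\alpha+\frac{z^{*\prime}\beta+f(z)\gamma}{\sqrt n}+\varepsilon .$$
The variables $z^0\sim N(0,\Sigma)$, $z^*\sim N(0,I_m)$, $s\sim U[0,1]^2$ and $\varepsilon\sim N(0,1)$ are independent, and $m\ge1$ is fixed. The function $f$ depends only on $s$, and $f(z)\sim N(0,1)$. The nuisance parameters $\alpha$, $\Sigma$ and $f$ are unknown, and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

**Assumption 2 (Fitting).** The sample is split, independently of the data, into a fixed number $K\ge2$ of folds $I_1,\dots,I_K$ whose sizes differ by at most one. For each $k$, the withheld set $H_k\supseteq I_k$ is a prescribed union of $j_k$ folds. The function $\hat f^k$ is the output of a learner applied to the remaining observations $T_k$. A learner is any measurable map from samples to functions, and it may depend on $n$.

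The scheme of LMS has $j_k=1$ for all $k$. We call this $K$-fold cross-fitting, and we condition on the folds throughout.

**Assumption 3 (Convergence).** For an independent draw $z$ and every $k$, $E[(\hat f^k(z)-f(z))^2]\le r_n^2$. Here $r_n$ is a given sequence with $r_n\to0$ and $\sqrt n\,r_n\to\infty$.

**Assumption 4 (Many controls).** $\ell/n\to\rho\in(0,1)$.

Stack the observations of $y$, $z^0$, $z^*$, $f(z)$ and the error into $Y$, $X$, $Z^*$, $F$ and $\varepsilon$. Let $\hat F_i=\hat f^k(z_i)$ for $i\in I_k$. Write
$$\theta=(\beta',\gamma)',\qquad W=(Z^*,F),\qquad S=X'X,\qquad P=XS^{-1}X',\qquad M=I-P.$$
Matrix norms are operator norms.

A *test* is a $[0,1]$-valued function of $(y_i,z_i,\hat F_i)_{i\le n}$ and the folds. Let $\mathcal P_n(\theta)$ be the set of laws of these data that Assumptions 1–3 allow, over all nuisance parameters and learners. Let $\mathcal P_n^0(\theta)$ be the subset in which the learner is perfect, $\hat f^k=f$. The quantities that govern power are
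$$\iota=\frac1K\sum_{k=1}^K\Big(1-\frac{K\rho}{j_k}\Big)_+,\qquad \mu(\theta)=\begin{pmatrix}\sqrt{1-\rho}\,\beta\\ \sqrt\iota\,\gamma\end{pmatrix}.$$
For $K$-fold cross-fitting, $\iota=(1-K\rho)_+$.

We use the following bound repeatedly (Davidson and Szarek, 2001). The singular values of a standard Gaussian $p\times q$ matrix with $p\ge q$ lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. In particular, if $\limsup\ell/n<1$, then for some $c>0$ we have $cnI\preceq S\preceq 9nI$ with probability tending to one.

We begin with what can be achieved. Let $P_k$ project onto the column space of $X_{H_k}$, and define the $n\times n$ matrix $A$ by
$$(Av)_{I_k}=\big((I-P_k)v_{H_k}\big)_{I_k},\qquad v\in\mathbb R^n .$$
Under $K$-fold cross-fitting, $A$ removes the controls separately in each fold. With $\hat\sigma^2=\|MY\|^2/(n-\ell)$, set
$$\xi^*=\frac{(Z^{*\prime}MZ^*)^{-1/2}Z^{*\prime}MY}{\hat\sigma},\qquad \xi^f=\frac{\hat F'AY}{\hat\sigma\|A'\hat F\|},\qquad \xi=(\xi^{*\prime},\xi^f)'.$$

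**Proposition 1 (Attainable information).** Under Assumptions 1–4, take any sequence of laws in $\mathcal P_n(\theta_n)$ with $\theta_n\to\theta$. Then $\xi^*\to_d N(\sqrt{1-\rho}\,\beta,I_m)$. If $\iota>0$, then $\xi\to_d N(\mu(\theta),I_{m+1})$.

*Proof.* We first show that
$$AX=0,\qquad \|A\|\le\sqrt K,\qquad \operatorname{tr}(AA')=\operatorname{tr}A=n\iota+o_P(n).\tag{1}$$
The first two claims follow from the definition. Each row of $A$ is a row of a projection, so its squared norm equals its diagonal entry. By exchangeability, $E[A_{ii}]=(1-\ell/|H_k|)_+$ for $i\in I_k$. Resampling one row of $X$ changes each $P_k$ by a matrix of rank at most two and norm at most one. The Efron–Stein inequality therefore gives $\operatorname{Var}(\operatorname{tr}A)=O(n)$, which proves (1).

Let $\Delta=\hat F-F$, so that $E\|\Delta\|^2\le nr_n^2$. We have
$$\Delta'A\varepsilon=\sum_k\Delta_{I_k}'\big((I-P_k)\varepsilon_{H_k}\big)_{I_k}.$$
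Given all covariates and $\varepsilon_{T_k}$, the $k$th term has mean zero and variance at most $\|\Delta_{I_k}\|^2$. Hence $\Delta'A\varepsilon=o_P(\sqrt n)$. Also $\|A'\Delta\|=o_P(\sqrt n)$ and $\|W\theta_n\|/\sqrt n=O_P(1)$. We may thus replace $\hat F$ by $F$.

If $B$ is a function of $X$ with bounded norm, Chebyshev's inequality gives $W'BW/n=(\operatorname{tr}B/n)I+o_P(1)$. Given the covariates, the vector $n^{-1/2}(Y'MZ^*,\,F'AY)'$ is normal. By (1), its mean tends to $((1-\rho)\beta',\iota\gamma)'$ and its variance to $\operatorname{diag}((1-\rho)I_m,\iota)$. Since $Z^{*\prime}MZ^*/n\to_P(1-\rho)I_m$, $\|A'F\|^2/n\to_P\iota$ and $\hat\sigma\to_P1$, the claim follows. ∎

For the converse we construct learners that imitate, under the null, all of the signal that $A$ discards. Such a learner has to approximate a least-squares fit on data that it never sees. It does so by using the nuisance parameters. From the analyst's point of view, $\alpha$ and $\Sigma$ are noisy measurements of $X'Y$ and $X'X$. A learner that has them built in can subtract the training sample's share and obtain unbiased estimates of the withheld share.

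Fix an integer $d\ge1$ and a constant $c_0$, and let $0<\kappa\le c_0n$. Put $N=100n$ and $\nu=dN-n$. Draw independently
$$\Sigma^{-1}\sim\operatorname{Wishart}_\ell(\nu,I/\nu),\qquad \alpha\sim N(0,I/\kappa),\qquad O,\tag{2}$$
where $O$ is uniform among $dN\times\ell$ matrices with orthonormal columns. Since $\nu\ge99n$, the eigenvalues of $\Sigma$ lie in $[1/2,2]$ with probability tending to one.

Cut $O\Sigma^{-1/2}$ into $d$ blocks of $N$ rows, with Gram matrices $\Lambda_1,\dots,\Lambda_d$, and let $\hat\Psi_j=(N-\ell-1)\Lambda_j^{-1}$. On a training set $T$, compute
$$g=\kappa\alpha-X_T'(Y_T-X_T\alpha),\qquad \hat S_j=\hat\Psi_j-\nu I-X_T'X_T,$$
$$b^0=0,\qquad b^j=b^{j-1}+\frac{g-\hat S_jb^{j-1}}{9n},\quad j=1,\dots,d.\tag{3}$$
Let $b_k$ be the value of $b^d$ for $T=T_k$, and define $h\in\mathbb R^n$ by $h_{I_k}=X_{I_k}b_k$. The splitting step is Wishart thinning (see Dharamshi et al., 2025), here applied to a posterior. The recursion is a noisy form of the iteration of Landweber (1951).

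**Proposition 2 (Fitting withheld data).** Maintain Assumptions 2 and 4. Given the draws (2), let $X$ have iid $N(0,\Sigma)$ rows, and let $Y=X\alpha+u$ with independent $u\sim N(0,I_n)$. Let a bar denote expectation given $(X,Y)$.

1. $\operatorname{Var}(u\mid X,Y)\preceq I$ and $\|A\bar u\|^2/n\to_P\iota$. If $\kappa=1$, then $\|\bar u\|^2/n\to_P1-\rho$.
2. There is a constant $C_d$, not depending on $n$, such that with probability tending to one
$$\max_kE[\|b_k\|^2\mid X,Y]\le C_d,\qquad \operatorname{Var}(h\mid X,Y)\preceq C_dI.$$
3. $\displaystyle\lim_{d\to\infty}\limsup_{n\to\infty}E\min\{1,\|\bar h-(I-A)\bar u\|^2/n\}=0.$

*Proof.* Given $(X,Y)$, the three draws in (2) remain independent, and $O$ remains uniform. By conjugacy,
$$\alpha\sim N\big(\bar\alpha,(S+\kappa I)^{-1}\big),\qquad \Sigma^{-1}\sim\operatorname{Wishart}_\ell(dN,\Psi^{-1}),$$
where $\bar\alpha=(S+\kappa I)^{-1}X'Y$ and $\Psi=\nu I+S$.

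For the first statement, $\operatorname{Var}(u\mid X,Y)=X(S+\kappa I)^{-1}X'\preceq I$. Since $\bar u=Y-X\bar\alpha$, we have $A\bar u=Au$, and (1) gives $\|Au\|^2/n\to_P\iota$. Moreover,
$$X'\bar u=\kappa\bar\alpha,\qquad \bar u\mid X\sim N\big(0,(I+XX'/\kappa)^{-1}\big).\tag{4}$$
This variance matrix is at most $I$. For $\kappa=1$ its trace is $n-\ell+O_P(1)$, which gives the last claim.

For the second statement, fix $k$ and write $H=H_k$, $T=T_k$, $S_H=X_H'X_H$ and $S_T=X_T'X_T$. All moments in this step are conditional on $(X,Y)$. We work on the event $\{\|S\|\le9n,\ \|\bar u\|^2\le2n\}$, whose probability tends to one. By (4),
$$\bar g=X'\bar u-X_T'\bar u_T=X_H'\bar u_H,$$
$$\operatorname{Var}(g)=(S_T+\kappa I)(S+\kappa I)^{-1}(S_T+\kappa I)\preceq(9+c_0)nI.$$

A centered Gaussian matrix with iid rows factors as a uniform orthonormal frame times the square root of its Gram matrix, and the two factors are independent. So the rows of $O\Sigma^{-1/2}$ are conditionally iid $N(0,\Psi^{-1})$. The $\Lambda_j$ are therefore conditionally iid $\operatorname{Wishart}_\ell(N,\Psi^{-1})$ and independent of $\alpha$. The first two moments of the inverse Wishart law (von Rosen, 1988) give $E\hat\Psi_j=\Psi$ and, for unit vectors $v$ and $w$,
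$$\operatorname{Var}(v'\hat\Psi_jw)=\frac{(N-\ell+1)(v'\Psi w)^2+(N-\ell-1)(v'\Psi v)(w'\Psi w)}{(N-\ell)(N-\ell-3)}\le\frac{2\|\Psi\|^2}{N-\ell-3}\le C_dn.$$

Thus $E\hat S_j=S_H$. Since $\hat S_j$ is conditionally independent of $b^{j-1}$, taking expectations in (3) yields
$$\bar b^j=\bar b^{j-1}+\frac{X_H'(\bar u_H-X_H\bar b^{j-1})}{9n}.\tag{5}$$
This is gradient descent for least squares on the withheld data. Because $\|I-S_H/(9n)\|\le1$ and $\|X_H'\bar u_H\|\le 9n$, we have $\|\bar b^j\|\le j$.

Subtracting (5) from (3) gives
$$b^j-\bar b^j=\Big(I-\frac{S_H}{9n}\Big)(b^{j-1}-\bar b^{j-1})+\frac{g-\bar g}{9n}-\frac{(\hat\Psi_j-\Psi)b^{j-1}}{9n}.$$
Let $\sigma_j^2=n\|\operatorname{Var}(b^j)\|$, so that $E\|b^j\|^2\le j^2+\sigma_j^2$. Multiply the display by a unit vector and apply the triangle inequality in $L^2$. Enlarging $C_d$ as needed, we obtain
$$\sigma_j\le\sigma_{j-1}+C_d(1+j+\sigma_{j-1}),\qquad\sigma_0=0.$$
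So $\sigma_d$ is bounded uniformly in $n$. This bounds $E\|b_k\|^2$ and gives $\operatorname{Var}(h_{I_k})\preceq9\sigma_d^2I$. There are only $K$ blocks, so the second statement follows.

For the third statement, (5) implies
$$P_k\bar u_H-X_H\bar b^d=\Big(I-\frac{X_HX_H'}{9n}\Big)^dP_k\bar u_H .$$
The coordinates of the left side in $I_k$ are those of $(I-A)\bar u-\bar h$. For $0<t<9$, let $L_n(t)$ count the eigenvalues of $X_HX_H'/n$ in $(0,t]$. On $\{\|S\|\le9n\}$, (4) gives
$$\frac1nE\big[\|P_k\bar u_H-X_H\bar b^d\|^2\mid X\big]\le\frac{L_n(t)}n+(1-t/9)^{2d}.$$
When $\Sigma\succeq I/2$, the nonzero eigenvalues are at least half of those for the standard Gaussian matrix $X_H\Sigma^{-1/2}$. The smaller Gram matrix of the latter has a limiting spectral law with no atom at zero (Marchenko and Pastur, 1967). Hence $\lim_{t\downarrow0}\limsup_nE[L_n(t)]/n=0$, uniformly in $d$. Let $n\to\infty$, then $d\to\infty$, then $t\downarrow0$. ∎

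The vector $h$ contains a great deal of noise in addition to its conditional mean. We next show that the analyst cannot detect this noise.

Complete the prior by drawing $U_1,\dots,U_{n^3}$ iid uniform on $[0,1]$ and setting
$$f(s)=\Phi^{-1}\big((s_2+U_{\lceil n^3s_1\rceil})\bmod1\big).$$
Every such $f$ satisfies Assumption 1. For $\eta\in\mathbb R$ and a constant $B$, use the learner
$$\hat f^k(z)=f(z)+\frac\eta{\sqrt n}\,z^{0\prime}b_k\,1\{\|b_k\|\le B\}.\tag{6}$$
Once the prior has been drawn, (6) is a deterministic, permutation-invariant function of the training sample, and it is the same function for every fold.

Let $Q_n(\theta,\eta)$ be the law of the data averaged over this prior, with $\Sigma$ conditioned to have eigenvalues in $[1/2,2]$. The mean squared error of (6) is then at most $2\eta^2B^2/n$. So for large $n$, $Q_n(\theta,\eta)$ is a mixture of laws in $\mathcal P_n(\theta)$, and $Q_n(\theta,0)$ is a mixture of laws in $\mathcal P_n^0(\theta)$.

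We compare it with the following law $G_n(\theta,\eta)$. The pair $(X,Y)$ is distributed as in Proposition 2, and the $s_i$ are independent uniforms. Given these,
$$Z^*=\frac{\bar u\beta'}{\sqrt n}+\Xi^*,\qquad \hat F=\frac{\gamma\bar u+\eta(I-A)\bar u}{\sqrt n}+\Xi^f,\tag{7}$$
where $\Xi=(\Xi^*,\Xi^f)$ has independent standard normal entries.

**Proposition 3 (Gaussian approximation).** Under Assumptions 1–4, for all $\zeta>0$ and $R<\infty$ there are $d$ and $B$ such that
$$\limsup_{n\to\infty}\ \sup_{\|\theta\|,|\eta|\le R}\operatorname{TV}\big(Q_n(\theta,\eta),G_n(\theta,\eta)\big)<\zeta .$$

*Proof.* We pass from $Q_n$ to $G_n$ through a sequence of changes, bounding each in total variation uniformly over $\|\theta\|,|\eta|\le R$.

Dropping the conditioning on $\Sigma$ costs $o(1)$. With probability at least $1-1/n$, the $n$ indices $\lceil n^3s_{i1}\rceil$ are distinct. In that case $F$ is standard normal given $(s_i)$. At a cost of $1/n$, we may therefore take $(s_i)$ to be independent of all the other data.

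Let $u=Y-X\alpha$. The rows $(u_i,w_i')$ of $(u,W)$ are now iid normal and independent of $(X,\Sigma,\alpha,O)$. Replace their variance matrix
$$\begin{pmatrix}1+\|\theta\|^2/n&\theta'/\sqrt n\\ \theta/\sqrt n&I\end{pmatrix}\quad\text{by}\quad\begin{pmatrix}1&\theta'/\sqrt n\\ \theta/\sqrt n&I+\theta\theta'/n\end{pmatrix}.$$
Both matrices tend to the identity and differ by $O(1/n)$. The Kullback–Leibler divergence for the whole sample is thus $O(1/n)$.

After this change, $(X,Y,\Sigma,\alpha,O)$ is distributed as in Proposition 2, and $W=u\theta'/\sqrt n+\Xi$ with $\Xi$ independent of it. By Proposition 2, removing the truncation in (6) costs at most $KC_d/B^2+o(1)$. We are left with
$$(Z^*,\hat F)=n^{-1/2}(u\beta',\ \gamma u+\eta h)+\Xi .$$

Given $(X,Y)$, this is a normal location mixture in dimension $n(m+1)$. Let $v$ be the location minus its conditional mean, and let $\Gamma$ be its conditional variance. By Proposition 2, with probability tending to one, $\|\Gamma\|\le C/n$ for a constant $C$. Hence $\operatorname{tr}\Gamma=O(1)$ and $\operatorname{tr}\Gamma^2=O(1/n)$.

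After centering, the mixture has density $L(x)=E_v\,e^{v'x-\|v\|^2/2}$ relative to the standard normal law. Let $L_D$ be the same expectation restricted to $\|v\|\le D$. If $x$ is standard normal and $\tilde v$ is an independent copy of $v$, then
$$\operatorname{Var}L_D(x)=E\big[(e^{v'\tilde v}-1)1\{\|v\|,\|\tilde v\|\le D\}\big]\le e^{D^2}(\operatorname{tr}\Gamma^2)^{1/2}.$$
Since $E[L-L_D]=\Pr(\|v\|>D)\le\operatorname{tr}\Gamma/D^2$, we get
$$E|L(x)-1|\le\frac{2\operatorname{tr}\Gamma}{D^2}+e^{D^2/2}(\operatorname{tr}\Gamma^2)^{1/4}.$$
Letting $n\to\infty$ and then $D\to\infty$ shows that replacing $(u,h)$ by $(\bar u,\bar h)$ costs $o(1)$.

Finally, replacing $\bar h$ by $(I-A)\bar u$ costs at most $E\min\{1,R\|\bar h-(I-A)\bar u\|/\sqrt n\}$. By Proposition 2, the upper limit of this cost is below $\zeta/2$ for all large $d$. Fix such a $d$, and then choose $B$ with $KC_d/B^2<\zeta/2$. ∎

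These components give the main result.

**Proposition 4 (Power bound for ML-augmented regression).** Under Assumptions 1–4, let $a\in(0,1)$ and let the tests $\phi_n$ satisfy $\limsup_n\sup_{\mathcal P_n(0)}E\phi_n\le a$. Write
$$\lambda(\theta)=\|\mu(\theta)\|^2=(1-\rho)\|\beta\|^2+\iota\gamma^2.$$

1. For every $\theta$, the power with a perfect learner satisfies
$$\limsup_n\ \inf_{\mathcal P^0_n(\theta)}E\phi_n\le\Phi\big(\sqrt{\lambda(\theta)}+\Phi^{-1}(a)\big).$$
In particular, under $K$-fold cross-fitting with $\rho\ge1/K$, the bound equals $a$ for $\beta=0$ and every $\gamma$.

2. Suppose that $\iota>0$, and let $c_a$ be the $1-a$ quantile of $\chi^2_{m+1}$. For every $\lambda_0>0$,
$$\limsup_n\ \inf_{\lambda(\theta)=\lambda_0}\ \inf_{\mathcal P_n(\theta)}E\phi_n\le\Pr\big(\chi^2_{m+1}(\lambda_0)>c_a\big).$$

3. Both bounds are attained by tests that satisfy the level condition. The test $1\{\|\xi\|^2>c_a\}$ attains the second for all $\lambda_0$ at once.

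*Proof.* Take $\kappa=1$, fix a small $\zeta>0$, and apply Proposition 3 with $R$ large enough to cover the parameters below.

For the first statement, $Q_n(0,\gamma)$ is a mixture of null laws. So $\phi_n$ has asymptotic level at most $a+\zeta$ under $G_n(0,\gamma)$. By (7), the laws $G_n(\theta,0)$ and $G_n(0,\gamma)$ share the distribution of $(X,Y,(s_i))$. Conditionally on these variables, they are normal with identity variance, and the squared distance between their means is
$$\|\beta\|^2\frac{\|\bar u\|^2}n+\gamma^2\frac{\|A\bar u\|^2}n\to_P\lambda(\theta).$$
At a cost of $o(1)$ in total variation, we may rescale the difference of the means to have squared length exactly $\lambda(\theta)$. The Neyman–Pearson lemma then bounds the upper limit of the power under $Q_n(\theta,0)$ by
$$\Phi\big(\sqrt{\lambda(\theta)}+\Phi^{-1}(a+\zeta)\big)+\zeta.$$
The infimum over $\mathcal P_n^0(\theta)$ is at most this average power. Now let $\zeta\to0$.

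For the second statement, use the mixtures $Q_n(\theta,-\gamma)$. The conditional means in (7) become $\bar u\beta'/\sqrt n$ and $\gamma A\bar u/\sqrt n$. Rescale $\bar u$ in the first to have squared length $n(1-\rho)$, and $A\bar u$ in the second to have squared length $n\iota$. This costs $o(1)$, uniformly on $\{\lambda(\theta)=\lambda_0\}$. The likelihood ratio against $\theta=0$ is then
$$\exp\{\mu(\theta)'x-\lambda(\theta)/2\},\qquad x=\Big(\frac{\bar u'Z^*}{\|\bar u\|},\ \frac{\hat F'A\bar u}{\|A\bar u\|}\Big)'\sim N(\mu(\theta),I_{m+1}).$$
Its average over the sphere $\|\mu(\theta)\|^2=\lambda_0$ is increasing in $\|x\|$. By the Neyman–Pearson lemma, the $\chi^2$ test maximizes average power on that sphere. Letting $\zeta\to0$ gives the bound.

The third statement follows from Proposition 1, which holds along arbitrary sequences and hence uniformly. For the first bound, reject when $\mu(\theta)'\xi/\|\mu(\theta)\|>\Phi^{-1}(1-a)$. If $\iota=0$, this statistic involves only $\xi^*$. If $\mu(\theta)=0$, use the constant test $a$. ∎

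Thus the extra regressor can still be had for one degree of freedom, but its contribution to the noncentrality falls from $(1-\rho)\gamma^2$ to $\iota\gamma^2$. Training on fewer folds reduces the loss, provided that the learner still converges. For $K=10$ and $\rho=0.1$, training each fit on five folds rather than nine raises $\iota$ from $0$ to $0.8$.

The learners (6) meet the substantive requirements of LMS. They converge at rate $n^{-1/2}$, their squared errors are dominated by a multiple of $\|z^0\|^2/n$, and their fits are orthogonal to $\varepsilon$ and $z^*$. The limiting regressors are uniformly non-collinear. These learners do have the nuisance parameters built in, which a black-box convergence assumption permits. The bound does not cover tests that rerun the learner, evaluate the fits at other points, or rely on the structure of a particular learner. Its proof also needs $\Sigma$ to be unknown, although a small amount of uncertainty is enough.

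**Remark 1 (Small parameter sets).** For $\beta=0$, the first bound of Proposition 4 holds unchanged if the null and the alternative are both restricted to $\|\alpha\|\le\tau$ and $\|\Sigma-I\|\le\tau$, for any fixed $\tau>0$.

*Proof.* Take $\kappa=n/\tau^2$ and $d$ large. The prior (2) then gives the restricted set probability tending to one. For $\beta=0$, the proof does not use the limit of $\|\bar u\|^2/n$, which is the only place where $\kappa=1$ was needed. ∎

Proposition 4 concerns the best test and the worst learner. We now turn to the test of LMS and ask whether choosing a good learner can protect it. Let $\hat x$ be the Wald statistic for the last $m+1$ coefficients in the regression of $Y$ on $(X,Z^*,\hat F)$, computed with the classical variance estimate. Let $\hat x_r$ be the version with the Eicker–Huber–White estimate, which LMS use. The next proof is a posterior form of the covariance identity of Stein (1981).

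**Proposition 5 (Accurate learners).** Maintain Assumptions 1 and 2 with $\theta=0$, $\ell\to\infty$ and $\limsup\ell/n<1$. Fix any sequences of $\Sigma$, $f$ and learners such that, for some radii $\tau_n>0$,
$$\max_k\sup_{\|\alpha\|\le\tau_n}E\big[(\hat f^k(z)-z^{0\prime}\alpha)^2\big]\le e_n^2,\qquad e_n=o\big(\min\{\tau_n,\ell/\sqrt n\}\big).$$
Then there are $\alpha_n$ with $\|\alpha_n\|\le\tau_n$ under which the following hold.

1. $\hat x\to_P\infty$, so the test rejects a true null with probability tending to one.
2. If also $e_n\sqrt{n\log n}=o(\ell)$, then $1/\hat x_r\le h_{\max}+o_P(1)$, where $h_{\max}$ is the largest leverage in the augmented regression. So the robust test fails in the same way whenever $h_{\max}\to_P0$.

*Proof.* Draw $\alpha\sim N(0,I/\kappa)$ with $\kappa=2\ell/\tau_n^2$. Then $\|\alpha\|\le\tau_n$ with probability tending to one. By averaging, it suffices to prove the claims under this prior.

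Put $\Delta=\hat F-X\alpha$. Conditioning fold by fold as in Proposition 1 shows that $\|\Delta\|$ and $\Delta'\varepsilon$ are both $O_P(\sqrt n\,e_n)=o_P(\ell)$.

The vector $g=(S+\kappa I)^{1/2}(\bar\alpha-\alpha)$ is standard normal and independent of the data. It satisfies $X'\varepsilon=(S+\kappa I)^{1/2}g+\kappa\alpha$. Let
$$q=(S+\kappa I)^{1/2}S^{-1}X'\Delta .$$
Then $\bar q=q-g=(S+\kappa I)^{1/2}S^{-1}X'(\hat F-X\bar\alpha)$ is a function of the data, and
$$\Delta'P\varepsilon=\|g\|^2+\bar q'g+\kappa\Delta'XS^{-1}\alpha .$$
The first term is $\ell(1+o_P(1))$. The third is $O_P(\ell e_n/\tau_n)=o_P(\ell)$. The second is $\|\bar q\|$ times a standard normal variable. It is also $o_P(\ell)$, because $\|\bar q\|\le\|q\|+\|g\|$ and
$$\|q\|^2\le(1+\kappa\|S^{-1}\|)\|\Delta\|^2=O_P(ne_n^2+\ell e_n^2/\tau_n^2).$$

Let $P_*$ project onto the columns of $MZ^*$, and let $\tilde F=(M-P_*)\hat F=(M-P_*)\Delta$. Since $\|P_*\varepsilon\|=O_P(1)$,
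$$\tilde F'Y=\Delta'\varepsilon-\Delta'P\varepsilon-\Delta'P_*\varepsilon=-\ell(1+o_P(1)),\qquad\|\tilde F\|\le\|\Delta\|=o_P(\ell).$$
The residual variance is $O_P(1)$, so the squared $t$-statistic for $\hat F$ diverges. It is a lower bound for $\hat x$.

The robust $t$-statistic is $\tilde F'Y/(\sum_i\tilde F_i^2\hat\varepsilon_i^2)^{1/2}$, with residuals $\hat\varepsilon=(M-P_*)\varepsilon-\tilde F\,(\tilde F'Y)/\|\tilde F\|^2$. The largest absolute coordinate of $(M-P_*)\varepsilon$ is $O_P(\sqrt{\log n})$, and $\tilde F_i^2\le h_{\max}\|\tilde F\|^2$. Therefore
$$\Big(\sum_i\tilde F_i^2\hat\varepsilon_i^2\Big)^{1/2}\le O_P\big(e_n\sqrt{n\log n}\big)+|\tilde F'Y|\sqrt{h_{\max}},$$
which gives the second statement. ∎

**Remark 2 (Sharpness of the rates).** Maintain Assumptions 1 and 2, with $\ell\ge1$ and $\limsup\ell/n<1$.

1. If $\max_kE[(\hat f^k(z)-f(z))^2]=o(1/\ell)$, then $\hat x$ differs by $o_P(1)$ from the statistic computed with $F$. So the loss in Proposition 4 disappears when $r_n=o(n^{-1/2})$.
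2. Under $K$-fold cross-fitting, suppose that $\ell=o(n)$ and $e_n\sqrt n/\ell\to\infty$. Then under the null some learner predicts $z^{0\prime}\alpha$ with mean squared error $e_n^2(1+o(1))$ and has $\hat x\to_d\chi^2_{m+1}$, for all $\alpha$. So the rate $\ell/\sqrt n$ in Proposition 5 cannot be improved.

*Proof.* For the first statement, let $\Delta=\hat F-F$. Then $\|\Delta\|$ and $\Delta'\varepsilon$ are $o_P(\sqrt{n/\ell})$, while $\|P\varepsilon\|=O_P(\sqrt\ell)$. Hence $\Delta'M\varepsilon=o_P(\sqrt n)$. Replacing $\hat F$ by $F$ thus changes the normalized score, the normalized Gram matrix and the residual variance by $o_P(1)$.

For the second statement, take $\hat f^k(z)=z^{0\prime}\hat\alpha_k+e_nf(z)$, where $\hat\alpha_k$ is the least-squares coefficient of $y$ on $z^0$ in $T_k$. Then $\hat F=X\alpha+e_n(F+\Delta)$, with $E\Delta_i^2=O(\ell/(ne_n^2))=o(1/\ell)$. Subtracting $X\alpha$ from $\hat F$ and rescaling it leave $\hat x$ unchanged, so the first statement applies. ∎

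Finally, LMS assume that $f(z)$ is not collinear with the other regressors, and they suggest that generalized inverses could relax this assumption. For the calibration of the Wald test, they cannot. The $(K-1)\ell$ directions lost in Proposition 4 appear as spurious degrees of freedom even when $\ell$ is fixed. He and Yan (2026) obtain a related non-normal limit for a cross-fitted heterogeneity test.

**Remark 3 (Collinearity).** Under Assumption 1 with $\theta=0$, hold $\ell\ge1$, $\alpha$ and $\Sigma$ fixed. Use $K$-fold cross-fitting, with least squares of $y$ on $z^0$ as the learner. Then the augmented Gram matrix is invertible with probability tending to one, and
$$\hat x\to_d\chi^2_{m+(K-1)\ell},\qquad \hat x_r\to_d\chi^2_{m+(K-1)\ell}.$$
For $\ell=m=1$ and $K=10$, the nominal 5% test has limiting size 82%.

*Proof.* Here $\Pi=I-A$ projects onto the fold-specific controls, and $R=\Pi-P$ is a projection of rank $(K-1)\ell$. The normal equations give
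$$\hat F=PY-DM\varepsilon,\qquad D=\operatorname{diag}_k\big(X_{I_k}(X_{T_k}'X_{T_k})^{-1}X_{I_k}'\big).$$
We have $D=\Pi D\Pi$, and $\|D-\Pi/(K-1)\|\to_P0$ by the law of large numbers. So $M\hat F=-RDR\varepsilon$ lies in the range of $R$, within distance $o_P(1)$ of $-R\varepsilon/(K-1)$.

Since $\|RZ^*\|=O_P(1)$, we also have $\|RP_*\|\to_P0$. Invertibility follows, and
$$\hat x=\|P_*\varepsilon\|^2+\|R\varepsilon\|^2+o_P(1)\to_d\chi^2_{m+(K-1)\ell}.$$

All regressors lie in the $(K\ell+m)$-dimensional span of $Z^*$ and the fold-specific controls. Let $v_i'$ be the rows of an orthonormal basis of this span. Then $\max_i\|v_i\|\to_P0$, so $\sum_iv_iv_i'\varepsilon_i^2\to_PI$ and $\max_i|\hat\varepsilon_i-\varepsilon_i|\to_P0$. Consequently $\hat x_r/\hat x\to_P1$. ∎

Truncating the fitted coefficients at a large constant leaves this limit unchanged. The example then satisfies Assumptions 1–4 of LMS.

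## References

Ackerberg, D. A., and P. J. Devereux (2009). Improved JIVE estimators for overidentified linear models with and without heteroskedasticity. *Review of Economics and Statistics* 91.

Davidson, K. R., and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. I.

Dharamshi, A., A. Neufeld, L. L. Gao, D. Witten, and J. Bien (2025). Thinning a Wishart random matrix. Preprint.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference via locality. arXiv:2610.02944.

He, E., and Z. Yan (2026). Non-normal limits and joint calibration of cross-fitted heterogeneity tests. arXiv:2611.15333.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. *American Journal of Mathematics* 73.

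Ludwig, J., S. Mullainathan, and J. Spiess (2019). Augmenting pre-analysis plans with machine learning. *AEA Papers and Proceedings* 109, 71–76, and online appendix.

Marchenko, V. A., and L. A. Pastur (1967). Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik* 1.

Mikusheva, A., and M. Sølvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Mikusheva, A., M. Sølvsten, and B. Jing (2025). Estimation and exclusion restrictions in clustered linear models. arXiv:2508.12860, version of August 2026.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica* 49.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics* 15.

Wager, S. (2024). Sequential validation of treatment heterogeneity. arXiv:2405.05534.
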